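\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\sM}{\mathsf M}
\newcommand{\sH}{\mathsf H}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Random truncations and the Ginibre process]{Random truncations of flat unitary matrices and the Ginibre process}
\author{Claude}
\date{Autonomous unpublished manuscript}
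\subjclass[2020]{60B20, 15B34, 60G55}
\keywords{Random truncation, Hadamard matrix, discrete Fourier transform, Ginibre process, universality}

\begin{abstract}
Let $U$ be a deterministic $n\times n$ unitary matrix with entries $O(n^{-1/2})$, for instance the DFT matrix or a normalized Hadamard matrix. Keep $k$ rows and $k$ columns, independently chosen and ordered uniformly at random, with $k/n\to s\in(0,1)$. We prove that around every point of the disc $|z|^2<s$, except for a set of vanishing area, the rescaled eigenvalues of this truncation converge in distribution to the complex Ginibre process, as they do when $U$ is Haar distributed. As a consequence, the empirical eigenvalue distribution converges to the law of \.Zyczkowski and Sommers.
\end{abstract}

\maketitle

\section{Introduction}

Take a Haar distributed matrix in $\mathbb U(n)$ and keep a corner of size $k\sim sn$. \.Zyczkowski and Sommers \cite{ZS} showed that the eigenvalues of this corner form a determinantal process. They fill the disc of radius $\sqrt s$ with a density proportional to $(1-|z|^2)^{-2}$ (see also \cite{PR}), and at the scale $n^{-1/2}$ they converge to the Ginibre process.

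Farrell \cite{F} moved the randomness from the matrix to the truncation. He found that a random submatrix of the DFT matrix has the same limiting singular value distribution as a Haar corner. This was extended to other deterministic matrices in \cite{AF,Ku}, and tested numerically in \cite{HZG}. Donati-Martin and Rouault \cite{DR} built all these truncations from uniform marks attached to the rows and columns. They proved that the first order fluctuations of the Frobenius norm do not distinguish a Haar matrix from a Hadamard matrix, while a second order statistic does (see also \cite{BDR}). This raises the question of how much of the Haar behaviour is produced by the marks alone.

The results just mentioned concern singular values. Here we consider the complex eigenvalues, at the scale of their spacing. We use the marks both to select and to order the rows and columns, and we assume only that the entries of $U$ are $O(n^{-1/2})$. Theorem \ref{main} says that for $0<s<1$ the local limit is the Ginibre process, with the same intensity as in the Haar model, at all points of the disc outside a set of vanishing area. We obtain no rate, and we do not treat the boundary of the disc.

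For matrices with independent entries, Ginibre statistics in the bulk were obtained by Tao and Vu \cite{TV2} under moment matching, and without it by Maltsev and Osman \cite{MO} and by Dubova and Yang \cite{DY}. Those proofs replace the entries one at a time by entries with a Gaussian component. In our model the only randomness is a pair of permutations, and no such replacement is available. For exchangeable entries the global law was proved in \cite{ACW}. We know of no earlier local limit theorem for the complex eigenvalues of truncations of a deterministic matrix.

The proof has three parts. An entropy argument shows that all almost eigenvectors are Gaussian. The idea comes from the work of Backhausz and Szegedy \cite{BS} on regular graphs, and we combine it with the heat flow proof of the entropic Brascamp--Lieb inequality \cite{CC}. Next, a differential inequality for a determinant with a $2\times2$ spectral parameter carries a lower bound on the density down to the microscopic scale. Finally we look at a few columns of the resolvent, as Tao and Vu \cite{TV1} did for the least singular value (see also \cite{V}). When the truncation grows, these columns follow a contracting autoregression, which forces the last rows of the matrix to act like Gaussian rows.

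Sec.~2 fixes the notations. Sec.~3 contains the theorem and the three propositions corresponding to these parts. They are proved in Sec.~4, with the help of macroscopic estimates collected in Sec.~5. An appendix treats a Gaussian determinant.

\section{Notations}

\subsection{The main statistics}
For each $n$, let $U$ be a deterministic $n\times n$ unitary matrix with
\begin{equation}\label{flat}
\max_{i,j}|U_{ij}|\le Kn^{-1/2},
\end{equation}
where $K$ is fixed. Give independent uniform marks to the rows and columns. List the row indices $i_1,i_2,\dots$ and the column indices $j_1,j_2,\dots$ by increasing marks, and set
\[A=A_k=(U_{i_aj_b})_{a,b\le k},\qquad S=\{i_1,\dots,i_k\},\qquad T=\{j_1,\dots,j_k\}.\]
We assume $k/n\to s\in(0,1)$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $A$. For $z$ in the disc $D=\{|z|^2<s\}$ put
\[\varrho(z)=\frac{1-s}{(1-|z|^2)^2},\qquad \Xi^{(n)}_z=\sum_{a=1}^k\delta_{\sqrt{n\varrho(z)}\,(\lambda_a-z)}.\]

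\subsection{The limits}
The Ginibre process is the determinantal process with kernel $e^{w\bar w'}$ with respect to $\pi^{-1}e^{-|w|^2}d^2w$. Its law is denoted by $\mathrm{Gin}$. Point configurations carry the vague topology, and $\mathbf d$ is any bounded distance for the weak convergence of their laws. The \.Zyczkowski--Sommers law is the probability measure with density $\varrho/(\pi s)$ on $D$.

\subsection{Auxiliary quantities}\label{aux}
Multiplying $U$ by a phase only rotates the spectrum, so we assume $\sum_{i,j}U_{ij}^2\ge0$. In the propositions, lemmas and proofs, $z$ stays in a fixed compact subset of $D\setminus\mathbb R$, and we write $s$ for $k/n$. All estimates are uniform in $z$ and remain valid for $k+O(1)$ in place of $k$. They also apply to $(U^*,A^*,\bar z)$.

``W.h.p.'' means with probability tending to $1$. Two sequences are \emph{asymptotically equal in law} if their bounded Lipschitz distance tends to $0$. Gaussian variables are complex and circular, and $\|\cdot\|_2$ is the Frobenius norm. Put
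\[\omega=e^{-(\log n)^{1/3}},\qquad \tau_0=e^{(\log n)^{1/4}},\qquad\eta_0=\omega^3.\]
A quantity is \emph{negligible} if it is $O(\omega^C)$ for every $C$. Set
\[\mathrm p(u)=\frac{(1-s)u}{s(1-u)},\qquad p=\mathrm p(|z|^2)\in(0,1),\qquad \kappa=\frac{|z|^2}{p},\qquad g=\sqrt{\frac{1-p}\kappa}.\]

Let $M=A-z$ and $F=U_{S^c,T}$. We use two random linear forms on $\C^k$. The \emph{inner form} is $\ell x=\sqrt k\,x_i$, with $i$ uniform in $\{1,\dots,k\}$. The \emph{outer form} is $\ell x=\sqrt{k/\kappa}\,(Fx)_i$, with $i$ uniform in $S^c$. The average over $i$ is $\E_\ell$. For the outer form, $\E_\ell|\ell x|^2=(|x|^2-|Ax|^2)/(1-|z|^2)$. So in both cases
\begin{equation}\label{iso}
\E_\ell|\ell x|^2\le C|x|^2,\qquad \E_\ell|\ell x|^2=(1+O(\eta_0))|x|^2\ \text{ if }|Mx|\le\eta_0|x|.
\end{equation}

Let $H=(M^*M+\eta^2)^{-1}$ and $\tilde H=(MM^*+\eta^2)^{-1}$. Since $\eta^2\Tr H\tilde H=\partial\bar\partial\log\det(M^*M+\eta^2)$, we have
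\begin{equation}\label{mass}
\int_\C\eta^2\Tr H\tilde H\,d^2z=\pi k.
\end{equation}
With $N=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, let $\sM=M\otimes1-r(1\otimes N)$, and define $\sH,\tilde\sH$ from $\sM$ in the same way. Taking a Schur complement gives
\[f(\eta,r):=\log\det(\sM^*\sM+\eta^2)-2\log\det(M^*M+\eta^2)=\log\det(1+|r|^2\eta^2H\tilde H).\]
Hence, for $r>0$, the ratio $f/r^2$ is nonincreasing in $r$ and $0\le r\partial_rf\le2f$.

\section{Convergence in distribution}

\begin{thm}\label{main}
Assume \eqref{flat} and $k/n\to s\in(0,1)$. Then
\[\int_D\mathbf d\big(\mathrm{Law}(\Xi^{(n)}_z),\mathrm{Gin}\big)\,d^2z\longrightarrow0.\]
Equivalently, there are deterministic sets $D_n\subset D$, with $D\setminus D_n$ of vanishing area, such that $\Xi^{(n)}_{z_n}$ converges in distribution to the Ginibre process whenever $z_n\in D_n$.
\end{thm}

\begin{cor}\label{global}
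Under the same assumptions, $k^{-1}\sum_a\delta_{\lambda_a}$ converges weakly, in probability, to the \.Zyczkowski--Sommers law.
\end{cor}

\begin{rem}
Some points must be excluded: if $U$ is real, the spectrum is symmetric about the real axis, and the limit cannot be $\mathrm{Gin}$ there. Independent marks for rows and columns are needed too, since principal truncations of a real symmetric Hadamard matrix have real spectrum.
\end{rem}

The theorem rests on three propositions, stated under the conventions of Sec.~\ref{aux}. The first one describes the almost eigenvectors.

\begin{prop}\label{gauss}
W.h.p., for both forms and all $x$ with $|Mx|\le\eta_0|x|$ and $|x|^2\le1/\tau_0$,
\begin{equation}\label{cf}
\big|\E_\ell\, e^{2\ii\re\ell x}-e^{-|x|^2}\big|\le\omega^{1/8}.
\end{equation}
On this event the law of $\ell x$ converges to the standard Gaussian law, uniformly over unit vectors with $|Mx|\le\eta_0$.
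\end{prop}

The second one is a lower bound on the density at the microscopic scale.

\begin{prop}\label{dens}
Let $\epsilon>0$, let $L$ be fixed and large enough, and let $\eta=L/n$. For large $n$, with probability at least $1-\epsilon$,
\[\Big|\frac\eta k\Tr H-g\Big|\le\epsilon,\qquad f(\eta,n^{-1/2})\ge\varrho(z)-\epsilon.\]
\end{prop}

For the third one, call $z$ a \emph{random center} if it is independent of the marks and has a density, bounded uniformly in $n$, supported in a fixed compact subset of $D\setminus\mathbb R$. Let $E$ consist of the last $m$ columns of the identity, let $X$ be an independent $m\times k$ standard Gaussian matrix, and set
\[P(w)=P_k(w)=\frac1{g\sqrt k}\Big(M-\frac w{\sqrt n}\Big)^{-1}E,\qquad\hat P(w)=P(w)\big(XP(w)\big)^{-1}.\]
Thus $\hat P(w)$ consists of the last $m$ columns of the inverse, after the last $m$ rows of $M-w/\sqrt n$ have been replaced by $X$. Given a finite set $\mathcal W\ni0$, let $[P]$ be the Gram matrix of all the columns of $P(w)$, $w\in\mathcal W$, and of $P'(0)$.

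\begin{prop}\label{resample}
Let $z$ be a random center, and fix $m$ and $\mathcal W$. Then $[P]$ and the matrices $(P(w)^*P(w))^{-1}$ are tight, and $(z,[P])$ and $(z,[\hat P])$ are asymptotically equal in law.
\end{prop}

The Ginibre process then appears through the following lemma.

\begin{lem}\label{gin}
Let $\Phi(w)$ be deterministic matrices with $m$ columns, holomorphic in a fixed disc centered at $0$. Suppose that, as $m\to\infty$,
\[\sup_w\|\Phi(w)-w\Phi'(0)\|_2\to0,\qquad\|\Phi'(0)\|\to0,\qquad\|\Phi'(0)\|_2\to1.\]
If $X_0,X_1$ are independent standard Gaussian matrices with $m$ rows, the zeros of $\det(X_0+X_1\Phi(w))$ converge in distribution to the Ginibre process in this disc.
\end{lem}

\section{Proofs}

\subsection{Proof of Proposition \ref{gauss}}
Condition on $S$ and on the ordered set $T$, and assume the conclusions of Lemmas \ref{entries} and \ref{sparse}. Then $A=\Pi B$, where $B$ is fixed and $\Pi$ is a uniform permutation matrix. Let
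\[V=\{\Psi=(x,y)\in\C^k\times\C^k:\ y=Bx/z\},\qquad\|\Psi\|^2=p|x|^2+(1-p)|y|^2.\]
On $V$ we have $Mx=z(\Pi y-x)$. The Lebesgue measure of $V$ is
\[d\Psi=|z|^{-2k}\det\big(p|z|^2+(1-p)B^*B\big)\,dx.\]
Let $W$ be the standard Gaussian vector of $V$. By Lemma \ref{entries} and \eqref{t0}, its covariance in $\C^{2k}$ differs from the identity by negligible entries. Denote by $\Psi_i$, $i\le2k$, the entries of $(x,y)$ divided by their standard deviations under $W$. Then $\|\Psi\|^2=\sum w_i|\Psi_i|^2$ with $\sum w_i=k$. Up to negligible errors, $w_i=p$ for $i\le k$ and $w_i=1-p$ for $i>k$. The matrix $\rho_{ij}=\E W_i\bar W_j$ has bounded norm and negligible off-diagonal entries.

\subsubsection{A first moment bound}
For $x\ne0$, let $\Delta(x)$ be the supremum of the left side of \eqref{cf} over both forms and over all multiples $\xi x$ with $|\xi x|^2\le1/\tau_0$. This function is scale invariant, is $C$-Lipschitz on the unit sphere, and does not depend on $\Pi$. Let $\gamma_t$ be the Gaussian density of variance $t$, let $\delta=\omega^2$, and set
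\begin{gather*}
\mathcal B=\Big\{\Psi\in V:\ \tfrac k2\le|x|^2\le2k,\ \Delta(x)\ge\omega^{1/7},\ \min_{\Pi'}|x-\Pi'y|^2\le n\omega\Big\},\\
Z=\int_{\mathcal B}\prod_{i\le k}\gamma_{\delta^2}\big(x_i-(\Pi y)_i\big)\,d\Psi.
\end{gather*}

Suppose \eqref{cf} fails. Then some $\psi$ has $|\psi|^2=k$, $|M\psi|\le\eta_0|\psi|$ and $\Delta(\psi)>\omega^{1/8}$. The ball $|x-\psi|^2\le2k\omega^2$ lies in $\mathcal B$. It has mass at least $1/2$ for the Gaussian law with mean $\psi$ and covariance $\delta^2|z|^2(M^*M+\omega^2)^{-1}$. Using its symmetry about $\psi$, we get
\[Z\ge\frac12\,e^{-|M\psi|^2/(\delta|z|)^2}\,\frac{\det(p|z|^2+(1-p)B^*B)}{\det(M^*M+\omega^2)}.\]
On the event of Lemma \ref{macro}(1), this is at least $e^{-Cn\omega}$.

We now bound $\E Z$. Round the entries of $y$ to the lattice $\delta^3\mathbb Z[\ii]$, which changes the integrand by a factor $e^{O(n\delta)}$. Since $|y|^2\le Cn$, the rounded vector takes at most $C\sqrt n\,\delta^{-3}$ values. So there are at most $e^{n\omega}$ possible empirical measures. Moreover, $k$ independent samples from such a measure reproduce it exactly with probability at least $e^{-n\omega}$, and they are then uniformly arranged. The mean of the integrand is therefore at most $e^{Cn\omega}\prod q_1(x_i)$, where $q_1$ is this empirical measure convolved with $\gamma_{\delta^2}$.

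Exchanging $x$ and $y$ gives a second bound $e^{Cn\omega}\prod q_2(y_i)$. Take the geometric mean of the two bounds, with weights $p$ and $1-p$. The passage to the normalized coordinates, made before rounding, costs a factor $e^{n\omega}$ at most. So does the passage to the exponents $w_i$, because $|\log q_a(u)|\le C(1+|u|^2)/\delta^2$. Thus $\E Z\le e^{Cn\omega}\sup\mathcal I$, where
\[\mathcal I=\int_{\mathcal B}\prod_{i\le k}q_1(\Psi_i)^{w_i}\prod_{i>k}q_2(\Psi_i)^{w_i}\,d\Psi\]
and $q_1,q_2$ range over bounded probability densities. Put $\omega'=\omega\log n$. By Markov's inequality, \eqref{cf} follows if we show that $\mathcal I\ge e^{-n\omega'}$ is impossible for large $n$.

\subsubsection{Entropy}
Suppose $\mathcal I\ge e^{-n\omega'}$. Let $\Psi$ be a random point of $\mathcal B$, independent of $W$, with density proportional to the integrand. Let $I$ be an independent index with $\PP(I=i)=w_i/k$. Let $\nu$ be the law of $\Psi_I$, and let $\nu_1,\nu_2$ be its laws given $I\le k$ and given $I>k$. Write $k_1,k_2$ for the total weights of these two blocks, $h$ for differential entropy, and $Y=\Psi+\sqrt\tau W$. Set
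\[\mathcal D(\tau)=k_1h(\nu_1*\gamma_\tau)+k_2h(\nu_2*\gamma_\tau)-h(Y),\qquad\bar{\mathcal D}(\tau)=k\,h(\nu*\gamma_\tau)-h(Y).\]
Both tend to $0$ as $\tau\to\infty$. Gibbs' inequality gives $\mathcal D(0)\le-\log\mathcal I\le n\omega'$.

Introduce the scores
\[\mathbf s=\tau^{-1/2}\E[W\mid Y]\in V,\qquad\sigma(u)=\tau^{-1/2}\E[W_I\mid Y_I=u],\]
and let $\sigma(Y)$ have coordinates $\sigma(Y_i)$. By conditioning, $\E\langle\mathbf s,\sigma(Y)\rangle=\E\|\sigma(Y)\|^2$. De Bruijn's identity then gives
\[\bar{\mathcal D}'(\tau)=\E\|\sigma(Y)\|^2-\E\|\mathbf s\|^2=-\E\|\mathbf s-\sigma(Y)\|^2.\]
The same computation with one score for each block shows that $\mathcal D$ is nonincreasing. By the definition of $\mathcal B$, the squared Wasserstein distance between $\nu_1$ and $\nu_2$ is $O(\omega)$. By convexity of relative entropy, $\bar{\mathcal D}(\tau)\le\mathcal D(\tau)+Cn\omega$ for $\tau\ge1$. We can therefore fix $\tau\in[\tau_0,2\tau_0]$ such that
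\begin{equation}\label{def}
\E\dist(\sigma(Y),V)^2\le\E\|\mathbf s-\sigma(Y)\|^2\le Cn\omega'.
\end{equation}

\subsubsection{The score is almost linear}
Expand $v\mapsto\sigma(u+\sqrt\tau v)$ in the orthonormal complex Hermite polynomials $H_{a,b}(v)$. Let $\mathcal N(u)$ be the squared norm of the part with $a+b\ge2$. We have
\[\dist(v,V)^2=\sum_iw_i|v_i|^2-\sum_{i,j}w_iw_j\rho_{ij}\bar v_iv_j.\]
Polynomials with different indices are uncorrelated, and $H_{a,b}(W_i)$, $H_{a,b}(W_j)$ have covariance $\rho_{ij}^a\bar\rho_{ij}^{\,b}$. Since $w_i-w_i^2\ge c$ and $\max_i\sum_{j\ne i}|\rho_{ij}|^3\to0$, \eqref{def} implies $\E\sum_i\mathcal N(\Psi_i)\le Cn\omega'$.

So there are $u_0=O(1)$ and a function $L(u)=au+b\bar u+c$ such that $\E|(\sigma-L)(u_0+\sqrt\tau W_1)|^2\le C\omega'$. We also have $\tau|\sigma(u)|\le\E|u-\Psi_I|\le|u|+C$, because conditioning on $Y_I=u$ reweights $\nu$ by a decreasing function of the distance to $u$ (compare \cite{PW}). Hence $(\sigma-L)(u_0+\sqrt\tau W_1)$ has bounded moments of all orders. For $|u|^2\le\tau$, so has the likelihood ratio between the Gaussian laws of variance $\tau$ centered at $u$ and $u_0$. H\"older's inequality yields
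\[\E|(\sigma-L)(u+\sqrt\tau W_1)|^2\le C\sqrt{\omega'}\qquad(|u|^2\le\tau).\]
The set $\mathcal J=\{i:|\Psi_i|^2>\tau\}$ has at most $Cn/\tau_0$ elements. Thus, for some $v$ supported on $\mathcal J$,
\begin{equation}\label{aff}
\E\|\mathbf s-aY-b\bar Y-c\mathbf 1-v\|^2\le Cn\sqrt{\omega'}.
\end{equation}

The vector $\mathbf s-aY$ lies in $V$. Lemma \ref{entries} gives
\[\E\dist(\bar W,V)^2\ge c\|\im(B/z)\|_2^2\ge cn,\]
and replacing $V$ by $V+\C^{\mathcal J}$ lowers this by at most $|\mathcal J|$. Conditioning on $\Psi$ in \eqref{aff}, we get $|b|^2\tau\le C\sqrt{\omega'}$, so the term $b\bar Y$ can be dropped. Lemma \ref{sparse} then bounds $\|c\mathbf 1+v\|$ by $C\log n$ times its distance to $V$. We obtain
\[\E\|\mathbf s-aY\|^2\le Cn\sqrt{\omega'}\log^2n.\]

\subsubsection{Conclusion}
As $\E\langle Y,\mathbf s\rangle=k$, the best $a$ is $1/\beta$, where $\beta=\E\|Y\|^2/k=\tau+O(1)$. For this $a$, the left side is the Fisher information of $Y$ relative to $\sqrt\beta W$. By the Gaussian logarithmic Sobolev and transport inequalities (see \cite{OV}), the squared Wasserstein distance is at most $C\beta^2$ times this information. So $Y$ can be coupled with a copy $W'$ of $W$ in such a way that $\E\|Y-\sqrt\beta W'\|^2\le n\omega^{2/5}$.

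For $k|\xi|^2\le2/\tau_0$, let $\varphi_\Psi(\xi)=\E_\ell e^{2\ii\re\xi\ell x}$. This is $Cn^{-1/2}$-Lipschitz in $\Psi$. Under the law of $W$, each value of either form has variance $k$, up to a negligible relative error. Indeed these variances agree by Lemma \ref{entries}, and their average is computed as in \eqref{iso}. Gaussian concentration and a net in $\xi$ give
\[\varphi_Y(\xi)=e^{-\tau k|\xi|^2}\varphi_\Psi(\xi),\qquad\varphi_{\sqrt\beta W'}(\xi)=e^{-\beta k|\xi|^2},\]
up to errors whose supremum has negligible mean. The coupling therefore gives
\[\E\sup_\xi|\varphi_\Psi(\xi)-e^{-(\beta-\tau)k|\xi|^2}|\le C\omega^{1/5}.\]
It also gives $\E\big||x|^2-(\beta-\tau)k\big|\le Cn\sqrt\tau\,\omega^{1/5}$. Hence $\E\Delta(x)\le C\omega^{1/5}$, which contradicts $\Psi\in\mathcal B$. This proves \eqref{cf}.

For the last assertion, let $|x|=1$, $R=2\re\ell x$ and $t=1/\tau_0$. The $j$th moment of $\sin(tR)/t$ is a combination of $\E_\ell e^{\ii ltR}$, $|l|\le j$, with coefficients $O(\tau_0^j)$. As $\tau_0^j\omega^{1/8}\to0$, these moments converge to the Gaussian ones. Since $R$ is tight, it has the same limit as $\sin(tR)/t$. We conclude by applying this to all the vectors $e^{\ii\theta}x$. \qed

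\subsection{Quadratic forms}
\begin{lem}\label{quad}
On the event of Proposition \ref{gauss}, both forms have the following properties.
\begin{enumerate}
\item For every $Q\ge0$,
\[\E_\ell|\ell Q\ell^*-\Tr Q|\le C\|Q\|_2+\omega^{1/20}\Tr Q+C\eta_0^{-1}(\Tr Q\,\Tr MQM^*)^{1/2}.\]
\item Fix $m$, and take a fixed number of matrices $T_a$ with $\|T_a\|_2\le C$ and $\|MT_a\|_2=o(\eta_0)$. If $\ell_1,\dots,\ell_m$ are independent copies of $\ell$, the Gram matrix of the rows $\ell_jT_a$ is asymptotically equal in law to the one obtained with standard Gaussian rows $\ell_j$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V_0$ be the spectral subspace $\{M^*M\le\eta_0^2\}$. The compression of $Q$ to $V_0^\perp$ has trace at most $\eta_0^{-2}\Tr MQM^*$. By Cauchy--Schwarz and \eqref{iso}, compressing $Q$ to $V_0$ costs the last term in (1). So assume that $Q$ is supported on $V_0$, with trace $1$.

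Let $q=\ell Q\ell^*$ and $\theta=1/(\tau_0\log n)$. A Gaussian vector with covariance $\theta Q$ has squared norm at most $1/\tau_0$ outside an event of negligible probability. Averaging \eqref{cf} over it gives
\[\E_\ell e^{-\theta q}\le\det(1+\theta Q)^{-1}+2\omega^{1/8}\le e^{-\theta}(1+\theta^2\|Q\|_2^2)+2\omega^{1/8}.\]
Now use $\E_\ell q=1+O(\eta_0)$ and $e^{-u}-1+u\ge c\min(u^2,|u|)$, with $u=\theta(q-1)$. We get $(\theta\,\E_\ell|q-1|)^2\le C(\theta^2\|Q\|_2^2+\omega^{1/8})$, which proves (1).

For (2), we may project the $T_a$ on $V_0$. A linear combination of Gram entries has the form $\sum\ell_jQ_{jl}\ell_l^*$, with the $Q_{jl}$ bounded in trace norm. Split each $Q_{jl}$ into its best approximation of rank $L$ and a remainder of Frobenius norm $O(L^{-1/2})$. Proposition \ref{gauss} and the Cram\'er--Wold device apply jointly to the first parts. Up to an error $O(L^{-1/2})+o(1)$ in mean, a remainder contributes its trace if $j=l$, by (1), and contributes $0$ if $j\ne l$, by \eqref{iso}. The same is true for Gaussian rows. Let $L\to\infty$.
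\end{proof}

The law of $A$ is invariant under simultaneous permutations of its rows and columns. So its last $m$ coordinates may be treated as $m$ independent inner forms, with an error $O(m^2/n)$ in total variation. Likewise, given the first $k$ row and column indices, the next $m$ rows and columns are, after scaling, independent outer forms for $A$ and $A^*$.

\subsection{Proof of Proposition \ref{dens}}
We work on the event where Proposition \ref{gauss} holds for $A_k$, $A_{k-1}$ and their adjoints. Let $\eta_1\sim\omega^8$ be as in Lemma \ref{macro}(2), and take $L/n\le\eta\le\eta_1$ and $0\le r\le\sqrt\eta$. Let $\tr$ be the normalized partial trace over $\C^k$, and set
\[a=\eta\tr\sH,\qquad b=\eta\tr\tilde\sH,\qquad\Lambda=1+\Tr a,\qquad\varepsilon=\omega^{1/20}+(n\eta)^{-1/2}.\]
These $2\times2$ matrices have the same trace. When $r=0$, both equal the scalar $a_0=\eta k^{-1}\Tr H$.

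\subsubsection{Two relations between $a$ and $b$}
Let $\gamma=\tr\sH\sM^*$. Then
\[\eta(a-b)=\tr[\sM,\sH\sM^*]=-r[N,\gamma].\]
This matrix is Hermitian and upper triangular, so it equals $-r\diag(\gamma_{21},-\gamma_{21})$. Since $\partial_rf=-2k\re\gamma_{21}$, we obtain
\begin{equation}\label{ward}
\|a-b\|=\frac{r\partial_rf}{2k\eta}\le\frac f{k\eta}.
\end{equation}

Next, $\left(\begin{smallmatrix}\eta&\sM\\-\sM^*&\eta\end{smallmatrix}\right)$ has inverse $\left(\begin{smallmatrix}\eta\tilde\sH&-\sM\sH\\\sH\sM^*&\eta\sH\end{smallmatrix}\right)$. Mark with a prime the objects built from $A_{k-1}$, and let $\mathsf r,\mathsf c$ be the row and column that border it in $A_k$. Schur's formula gives, for the $2\times2$ block $h=\eta\sH_{kk}$,
\begin{equation}\label{schur}
h^{-1}=\Sigma_b+(z+\mathcal E)^*\Sigma_a^{-1}(z+\mathcal E),
\end{equation}
where
\[\Sigma_a=\eta+\eta\,\mathsf r\sH'\mathsf r^*,\qquad\Sigma_b=\eta+\eta\,\mathsf c^*\tilde\sH'\mathsf c,\qquad\mathcal E=rN-A_{kk}+\mathsf r\sH'\sM'^*\mathsf c.\]
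By a rank bound, $a-a'$ and $b-b'$ are $O(1/(n\eta))$.

For a unit vector $\xi\in\C^2$, the matrix $Q=\eta k^{-1}(1\otimes\xi)^*\sH(1\otimes\xi)$ satisfies
\[\Tr Q\le\Lambda,\qquad\|Q\|_2^2\le\Lambda/(k\eta),\qquad\Tr MQM^*\le4\eta+2r^2\Lambda.\]
So Lemma \ref{quad}(1) applies to $h$, and similarly to $\Sigma_a,\Sigma_b$, with error $C\varepsilon\Lambda$. As $\mathsf r$ and $\mathsf c$ are conditionally independent, $\mathsf r\sH'\sM'^*\mathsf c$ has conditional second moment at most $Cn^{-2}\Tr\sH'$. By Markov's inequality, outside an event of probability $C\sqrt\varepsilon$,
\[\|h-a\|+\|\Sigma_a-\kappa a\|+\|\Sigma_b-\kappa b\|\le\sqrt\varepsilon\,\Lambda,\qquad\|\mathcal E\|^2\le\varepsilon\Lambda.\]
Then $\Sigma_a\le\bar\Sigma:=\kappa h+C\sqrt\varepsilon\Lambda$, and the last term of \eqref{schur} is at least $(1-\varepsilon^{1/4})|z|^2\bar\Sigma^{-1}-C\varepsilon^{1/4}$. Multiply \eqref{schur} by $h$ on both sides, and use $h\bar\Sigma^{-1}h\ge h/\kappa-C\sqrt\varepsilon\Lambda$. This gives $h\ge\kappa hbh+ph-C\varepsilon^{1/4}\Lambda^3$, that is,
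\begin{equation}\label{cav}
aba\le g^2a+C\varepsilon^{1/4}\Lambda^3.
\end{equation}
If $r=0$ and $g/4\le a_0\le2g$, then \eqref{schur} reads $1/a_0=\kappa a_0+p/a_0+O(\sqrt\varepsilon)$, so $a_0=g+O(\sqrt\varepsilon)$.

\subsubsection{Descent in $\eta$}
Let $\eta_j=2^{1-j}\eta_1$, $\delta_j=\varepsilon(\eta_j)^{1/8}$ and $r_j^2=\delta_j\eta_j$, and stop when $L/n$ is reached. The sequence $r_j$ decreases and stays above $n^{-1/2}$. Moreover $\sum_j\delta_j\le CL^{-1/16}+o(1)$.

In $[\eta_{j+1},\eta_j]$, apply the above with $r=0$ and $r=r_j$ on a geometric grid of ratio $1+\delta_j^2$. The total probability of failure is at most $C\sum\delta_j^2$. Between neighbouring grid points, $a$ and $b$ change by factors $1+O(\delta_j^2)$ in the order of positive matrices. So \eqref{cav} holds throughout the interval. Starting from Lemma \ref{macro}(1) and going down the grid, we also get $a_0=g+O(\delta_j^2)$. This is the first assertion.

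Take $r=r_j$ and a point $\eta$ of the interval where $f\le2n\varrho r^2$. In an eigenbasis of $a$, write $b_{ii}=a_i+d_i$. Then $d_1+d_2=0$, and $|d_i|\le C\delta_j$ by \eqref{ward}. Inequality \eqref{cav} becomes
\[a_i^2(a_i+d_i)\le g^2a_i+C\delta_j^2\Lambda^3.\]
It forces first $\Lambda\le C$, and then $a_i\le g-d_i/2+C\delta_j^2$. The terms of first order cancel in the sum, so
\[\partial_\eta f=2k(\Tr a-2a_0)\le Cn\delta_j^2.\]
Therefore $\min(f/(nr_j^2),\varrho)$ drops by at most $C\delta_j$ as $\eta$ goes from $\eta_j$ down to $\eta_{j+1}$. Decreasing $r$ cannot decrease $f/r^2$. By Lemma \ref{macro}(2) the initial value is $\varrho-o(1)$, and the second assertion follows by summing over $j$. \qed

\subsection{Proof of Proposition \ref{resample}}
Almost surely, none of the points $z+w/\sqrt n$ is an eigenvalue of any truncation. Write $G_k=(A_k-z)^{-1}$.

\subsubsection{Tightness}
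The last column of $G_k$ is
\[\binom{-G_{k-1}\mathsf c}{1}\big(A_{kk}-z-\mathsf rG_{k-1}\mathsf c\big)^{-1}.\]
If $|G_{k-1}\mathsf c|\le n^{1/4}$, the denominator is $-z+o(1)$ in probability. Otherwise Proposition \ref{gauss} applies to $x=G_{k-1}\mathsf c/|G_{k-1}\mathsf c|$. The denominator is then $|G_{k-1}\mathsf c|\sqrt{\kappa/k}$ times a translate of an asymptotically standard Gaussian variable. In both cases $|G_ke_k|^2/n$ is tight.

When $\|G_k\|_2\ge n$, apply Lemma \ref{quad}(2) for $A^*$ to $G_k^*/\|G_k\|_2$. With the Paley--Zygmund inequality, it shows that a fixed proportion of the columns of $G_k$ have squared norm at least $\|G_k\|_2^2/(4k)$. So $\|G_k\|_2/n$ is tight. For $\eta=1/n$ we have $\|G_k^2\|_2^2\le(1+\eta^2\|G_k\|^2)^2\Tr H\tilde H$. By \eqref{mass}, and since $z$ has a bounded density,
\begin{equation}\label{tight}
n^{-1}\|G_k\|_2\quad\text{and}\quad n^{-3/2}\|G_k^2\|_2\quad\text{are tight.}
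\end{equation}
The same holds at $z+w/\sqrt n$. Hence $[P]$ is tight, and Lemma \ref{quad}(2) for $A^*$ applies to the adjoints of these normalized resolvents and of their squares.

Let $\sigma_j$ be the singular values of $M$. Proposition \ref{dens} at $\eta=L/n$ and at $2\eta$ gives
\[\sum_j\frac{\eta^2}{\sigma_j^2+\eta^2}=(g+O(\epsilon))k\eta,\qquad\sum_j\frac{\eta^2}{\sigma_j^2+\eta^2}\,\frac{12\eta^2}{\sigma_j^2+4\eta^2}=(2g+O(\epsilon))k\eta.\]
So at least $cL$ of them are below $4L/n$. For $cL\ge m$, the Gaussian version of $P(0)^*P(0)$ dominates $cL^{-2}$ times an $m\times m$ Wishart matrix. Thus $(P(0)^*P(0))^{-1}$ is tight, and likewise at each $w$. The limiting bounds do not change if $k$ is replaced by $k-lm$, with $l$ fixed.

\subsubsection{The autoregression}
Let $\mathsf R,\mathsf C$ be the blocks that border $A_k$ in $A_{k+m}$, and let $G$ be the resolvent of $A_k$ at $z+w/\sqrt n$. The last $m$ columns of the resolvent of $A_{k+m}$ are
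\[\binom{G\mathsf C}{-1}\big(z+\mathsf RG\mathsf C+O(n^{-1/2})\big)^{-1}.\]
By Lemma \ref{quad}(2), inner and outer forms give the same limit. So $[G\mathsf C/(g\sqrt{\kappa k})]$ is asymptotically equal in law to $[P_k]$. By Proposition \ref{gauss}, $\sqrt{k/\kappa}\,\mathsf R$ acts on these columns, and on their derivatives, like $X$. With $\zeta=z/\sqrt\kappa$, it follows that, jointly with $z$,
\[[P_{k+m}]\quad\text{and}\quad\big[P_k\big(\zeta+\sqrt{1-p}\,XP_k\big)^{-1}\big]\quad\text{are asymptotically equal in law.}\]
The inverse exists almost surely in the limit, since the determinant is a nonzero polynomial in $X$.

Pass to a subsequence along which $(z,[P_{k-lm}])$ converges to $(z,[P^{(l)}])$ for every $l$. Since $|\zeta|^2=p$, iterating the recursion gives
\[[P^{(0)}]\overset{\rm law}=\big[P^{(l)}\big(\zeta^l+\sqrt{1-p^l}\,XP^{(l)}\big)^{-1}\big].\]
Now $p$ is bounded away from $1$, because $z$ stays inside $D$. By the uniform tightness above, $[P^{(l)}]$ has a limit point $[P^{(\infty)}]$ in which each $P^{(\infty)}(w)$ has rank $m$. Hence $[P^{(0)}]$ has the law of $[\hat P^{(\infty)}]$. Finally, $\hat P$ does not change when $P(w)$ is multiplied on the right by an invertible matrix depending on $w$. So $[\hat P^{(0)}]$ has this law too. \qed

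\subsection{Proof of Theorem \ref{main}}
It suffices to show that $\Xi^{(n)}_z$ converges to the Ginibre process for every random center $z$. Indeed, suppose that a Laplace functional exceeds its Ginibre value by $\epsilon$, or falls short of it by $\epsilon$, on sets of area bounded below. Taking $z$ uniform on their intersection with a large compact subset of $D\setminus\mathbb R$ gives a contradiction. A countable convergence determining family of functionals then gives the theorem.

Let $M_m$ consist of the first $k-m$ rows of $M$, and let $u_m(z)=\log\det M_mM_m^*$. This function is subharmonic, and $\partial\bar\partial u_m$ has total mass $\pi(k-m)$. The range of $P(w)$ is the kernel of $M_m$ at $z+w/\sqrt n$. For small $w$ it is the graph of a holomorphic map $\Phi(w)$ from $\ker M_m$ to its orthogonal complement, with $\Phi(0)=0$. Let $X_0,X_1$ be the restrictions of $X$ to these two spaces, and let $\mathcal C(z)=\Phi'(0)^*\Phi'(0)$. Then
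\[\hat P(w)=\binom1{\Phi(w)}\big(X_0+X_1\Phi(w)\big)^{-1},\qquad\partial\bar\partial u_m=n\Tr\mathcal C\quad\text{a.e.}\]

\subsubsection{The size of $\mathcal C$}
Fix $L$, and put $\eta=L/n$, $r=n^{-1/2}$ and $\vartheta=(gk\eta)^2/m$. With $\mathsf P=P(0)\otimes1+P'(0)\otimes N$, define
\[\mathcal F(P)=\log\det(1+\vartheta\,\mathsf P^*\mathsf P)-2\log\det(1+\vartheta P(0)^*P(0)).\]
We have $\vartheta\,\mathsf P\mathsf P^*=\eta^2\sM^{-1}(\frac kmEE^*\otimes1)\sM^{-*}$. By Lemma \ref{quad}(2), we may replace $\sqrt kE$ by a Gaussian matrix. By \eqref{tight}, this expression is then within $O(m^{-1/2})$ of $\eta^2\sM^{-1}\sM^{-*}$ in probability, both in trace and in Frobenius norm. The same holds for $P(0)$ and $M$.

For $Q\ge0$, the gradient of $\log\det(1+Q)-\Tr Q$ has Frobenius norm at most $\|Q\|_2$. As $\det\sM=(\det M)^2$, we conclude that $\mathcal F(P)-f(\eta,r)\to0$ in probability, when $n\to\infty$ and then $m\to\infty$. By Propositions \ref{dens} and \ref{resample}, in this limit $\mathcal F(\hat P)\ge\varrho-2\epsilon$ with probability at least $1-2\epsilon$.

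Let $H_0=(X_0^*X_0+\vartheta)^{-1}$ and $\tilde H_0=(X_0X_0^*+\vartheta)^{-1}$. A Schur complement gives
\[\mathcal F(\hat P)=\log\det\big(1+\vartheta H_0\,\Phi'(0)^*(1+X_1^*\tilde H_0X_1)\Phi'(0)\big)\ge0.\]
Gaussian integration by parts gives $\E\Tr H_0X_0^*X_0=\vartheta\,\E(\Tr H_0)^2$, or
\begin{equation}\label{loop}
\vartheta\,\E\big[(1+\Tr H_0)\Tr H_0\big]=m.
\end{equation}
By unitary invariance, $\vartheta\,\E[(1+\Tr H_0)H_0]$ is therefore the identity. Jensen's inequality, in $X_1$ and then in $X_0$, yields
\[\E[\mathcal F(\hat P)\mid A,z]\le\log\det(1+\mathcal C).\]

From now on, let $m\to\infty$ slowly enough with $n$. We have shown that, in probability,
\begin{equation}\label{low}
\Tr\mathcal C\ge\log\det(1+\mathcal C)\ge\varrho(z)-o(1).
\end{equation}
This holds for $z$ uniform in any compact subset of $D\setminus\mathbb R$ with positive area. But $\int_D\varrho=\pi s$ is the limit of the total mass of $n^{-1}\partial\bar\partial u_m$. Hence
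\begin{equation}\label{tv}
\E\big\|n^{-1}\partial\bar\partial u_m-\varrho1_D\big\|_{TV}\to0.
\end{equation}
In particular both inequalities in \eqref{low} are asymptotic equalities, which forces $\|\mathcal C\|\to0$ in probability.

\subsubsection{The map $\Phi$ is almost linear}
By \eqref{tv} and Fubini's theorem, $\partial_w\bar\partial_wu_m(z+w/\sqrt n)-\varrho(z)$ tends to $0$ in total variation on each disc, in probability. Likewise $\|\mathcal C(z+w/\sqrt n)\|\to0$ in measure. Passing to subsequences, we may argue with deterministic sequences that have these properties and along which $\varrho(z)$ converges.

Let $\Omega(w)$ be the vector of maximal minors of $M_m$ at $z+w/\sqrt n$, so that $\log|\Omega|^2=u_m$. Work on a large disc. By the Riesz decomposition, we can multiply $\Omega$ by a holomorphic function without zeros so that $\log|\Omega|^2\to\varrho|w|^2$ in $L^1$. These subharmonic functions are locally bounded above, so the kernels $\langle\Omega(w'),\Omega(w)\rangle$ form a normal family. A limit is determined by its diagonal, and so it equals $e^{\varrho\bar w'w}$.

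In particular $\langle\Omega(0),\Omega(w)\rangle\to1$. So $\Phi$ is eventually defined on any given disc, and locally uniformly
\[\det(1+\Phi^*\Phi)=\frac{|\Omega(0)|^2|\Omega(w)|^2}{|\langle\Omega(0),\Omega(w)\rangle|^2}\longrightarrow e^{\varrho|w|^2}.\]
The derivatives converge as well, so $\|\Phi'(0)\|_2^2\to\varrho$. Next,
\[\|\mathcal C(z+w/\sqrt n)\|^{1/2}=\|(1+\Phi\Phi^*)^{-1/2}\Phi'(1+\Phi^*\Phi)^{-1/2}\|.\]
Thus $\|\Phi'\|\to0$ in measure, and then locally uniformly, since $\Phi'$ is holomorphic and locally bounded. It follows that $\|\Phi(w)\|_2^2\to\varrho|w|^2$. Parseval's identity on circles now gives $\|\Phi(w)-w\Phi'(0)\|_2\to0$ locally uniformly. By Lemma \ref{gin}, the zeros $\hat w_a$ of $\det(X_0+X_1\Phi(w))$, multiplied by $\sqrt{\varrho(z)}$, converge to the Ginibre process.

\subsubsection{Return to the eigenvalues}
Let $w_a=\sqrt n(\lambda_a-z)$, $v=-\log\det P^*P$ and $\hat v=-\log\det\hat P^*\hat P$. By Jacobi's identity, $v=\log|\det M|^2-u_m$ up to a constant. So, for smooth $\phi$ with compact support,
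\begin{equation}\label{girko}
\pi\sum_a\phi(w_a)=\int\phi\,\partial_w\bar\partial_wu_m+\int v\,\partial\bar\partial\phi\,d^2w.
\end{equation}
The same formula holds for $\hat w_a$ and $\hat v$. By \eqref{tv}, the first term on the right is $\varrho(z)\int\phi+o(1)$ in probability. It remains to compare the second terms for fixed $m$.

Up to a constant, $v$ is the logarithmic potential of a signed measure of total variation $O(n)$. Fix $R$. When $\sqrt n|z-\lambda|>2R$, subtract from $\log|w+\sqrt n(z-\lambda)|$ its Taylor polynomial of degree $2$ in $w$. For every $\lambda$, what remains has norm at most $C_R(1+\sqrt n|z-\lambda|)^{-3}$ in $L^2(|w|<R)$, and the mean of this bound over $z$ is $O(1/n)$.

So $v$ is a polynomial of degree $2$ plus a term that is tight in $L^2$. By Proposition \ref{resample}, $v(w)$ is tight for each $w$. Hence the polynomial is tight, and $v$ is tight in $L^2$. The same argument applies to $\hat v$. The integrals of $v$ and $\hat v$ in \eqref{girko} can therefore be approximated, uniformly in $n$, by averages over finitely many independent uniform points $w$. By Proposition \ref{resample} they are asymptotically equal in law, jointly with $z$. This persists if $m$ grows slowly enough. Taking test functions $\phi(\sqrt{\varrho(z)}\,w)$ ends the proof. \qed

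\subsection{Proof of Corollary \ref{global}}
Let $O$ be open and let $O'\subset O\cap D$ be compact. For fixed $R$ and large $n$,
\[\#\{a:\lambda_a\in O\}\ge\frac n{\pi R^2}\int_{O'}\#\{a:|\lambda_a-z|<R/\sqrt n\}\,d^2z.\]
Apply Theorem \ref{main}, and then the law of large numbers for the Ginibre process as $R\to\infty$. In probability, the empirical mass of $O$ is asymptotically at least its \.Zyczkowski--Sommers mass. Since this holds for every open set, the corollary follows. \qed

\section{Moments and macroscopic estimates}

Let $\mu$ be the spectral law of $\mathsf p\mathsf q\mathsf p$ on the range of $\mathsf p$, where $\mathsf p,\mathsf q$ are free projections of trace $s$. For $t>0$, set $\mathfrak m(t)=\int(t+x)^{-1}d\mu(x)$ and $\chi(t)=1/\mathfrak m(t)-t$. The $S$-transform of $\mu$ is $(1+su)/(s+su)$ (see \cite{NS}), which amounts to $t\,\mathfrak m(t)=\mathrm p(\chi(t))$. The function $\chi$ increases from $0$ to $s$, with $\chi'>0$. Hence
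\begin{equation}\label{t0}
\chi(t_0)=|z|^2,\qquad t_0\,\mathfrak m(t_0)=p,\qquad\text{for }t_0=p|z|^2/(1-p).
\end{equation}
In moment and tail bounds we may select the elements of $S$ and $T$ independently with probability $s$. Conditioning on $|S|=|T|=k$ multiplies probabilities by at most $(n+1)^2$.

\begin{lem}\label{entries}
W.h.p., uniformly for $t$ in a compact subset of $(0,\infty)$, all entries of
\[(t+A^*A)^{-1}-\mathfrak m(t),\qquad(t+AA^*)^{-1}-\mathfrak m(t),\qquad A(t+A^*A)^{-1}\]
are $O(e^{-c\sqrt{\log n}})$, and the diagonal of $F(t+A^*A)^{-1}F^*$ is constant up to the same error. Moreover $\|\im(A/z)\|_2^2\ge cn$.
\end{lem}

\begin{proof}
Consider a product of $l\le C\sqrt{\log n}$ factors $U$ or $U^*$, separated by diagonal matrices of centered selectors. Expand the $2q$th absolute moment of one of its entries. In a nonzero term, each selector that occurs does so at least twice. There are at most $(2ql)^{2ql}n^{q(l-1)}$ such terms, each bounded by $(K^2/n)^{ql}$. So the moment is at most $n^{-q+o(1)}$. Taking $q=10$, we see that w.h.p.\ all these entries are at most $n^{-1/4}$.

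Let $\mathsf p$ be the coordinate projection on $S$, and let $\mathsf q$ be the projection on the span of the columns in $T$. Approximate $(t+x)^{-1}$ on $[0,1]$ by a geometric series of degree $\lfloor\sqrt{\log n}\rfloor$. A word of length $l$ in $\mathsf p,\mathsf q$ is a combination of $1$ and of alternating words in $\mathsf p-s$ and $\mathsf q-s$, with total coefficient at most $C^l$. The words containing $\mathsf q-s$ have small entries, and so have all the words multiplied by $U$. What remains is a combination of $1$ and $\mathsf p$, with the same coefficients as for free projections. This gives the statements on $AA^*$, on $A(t+A^*A)^{-1}$ and on $F$. For $A^*A$, use $U^*$.

Finally, $\sum U_{ij}^2\in[0,n]$ implies $\|\im(e^{-\ii\theta}U)\|_2^2\ge\frac n2\sin^2\theta$. The corresponding sum over $S\times T$ has $s^2$ times this mean. It is concentrated, because each selector changes it by $O(1)$.
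\end{proof}

\begin{lem}\label{sparse}
W.h.p., for all $c\in\C$ and all $x,y$ with at most $d=n\tau_0^{-3/4}$ nonzero entries,
\[|c|\sqrt n+|x|+|y|\le C\log n\,\big|U_{S,T}(x+c\mathbf 1)-z(y+c\mathbf 1)\big|.\]
\end{lem}

\begin{proof}
Let $d'=n\tau_0^{-1/2}$. We use the restricted isometry theorem (\cite{RV} and \cite[Theorem 12.31]{FR}). It states that $l\ge CK^2d'\log^4n$ independent uniform rows of $U^*$, multiplied by $\sqrt{n/l}$, w.h.p.\ preserve the squared norms of all $d'$-sparse vectors within a factor $2$. Take $l=n-k$. W.h.p.\ no row is drawn more than $\log n$ times, and the sample can be completed to a uniform set $T^c$. So $|u|\le C\sqrt{\log n}\,|(U^*u)_{T^c}|$ for all $d'$-sparse $u$. By Hoeffding's inequality, $\xi=\mathbf 1_T-s\mathbf 1$ also satisfies $\|U\xi\|_\infty\le\log n$ and $|\langle\xi,U^*\mathbf 1\rangle|\le\sqrt n\log n$ w.h.p. Fix such a $T$.

Normalize $|x|+|c|\sqrt n=1$, and let $v=U(x+c\mathbf 1_T)-zc\mathbf 1$. Suppose that $u$ is $d'$-sparse and $|v-u|=\epsilon\le1$. Testing $U^*(v-u)$ against $\xi$ gives $|c|\sqrt n\le C(\epsilon+\tau_0^{-1/4}\log n)$. Restricting it to $T^c$ gives $|u|\le C\sqrt{\log n}\,(\epsilon+|c|\sqrt n)$. As $|x|\le|u|+\epsilon+2|c|\sqrt n$, we must have $\epsilon\ge1/\log n$.

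Delete the $d'$ largest entries of $v$. The remainder $v'$ has $|v'|\ge1/\log n$ and $\|v'\|_\infty^2\le4/d'$. By Chernoff's bound, $|v'_S|^2\ge s|v'|^2/2$ outside an event of probability $\exp(-cd'/\log^2n)$. This is small enough for a union bound over a $1/n$-net of the pairs $(x,c\sqrt n)$, which has $\exp(Cd\log n)$ points. Deleting $d$ more entries lowers the squared norm by at most $4d/d'$. So $|v_S-zy|\ge c/\log n$ for every $d$-sparse $y$. Since also $|zy|\le2+|v_S-zy|$, the lemma follows.
\end{proof}

\begin{lem}\label{macro}
\begin{enumerate}
\item For $\omega^9\le\eta\le\omega$, w.h.p.\ $\eta k^{-1}\Tr H=g+o(1)$ and
\[\log\det(M^*M+\eta^2)\le\log\det\big(p|z|^2+(1-p)A^*A\big)+Cn\eta.\]
\item There are deterministic $\eta_1\sim\omega^8$ and $r_*^2\sim\eta_1/\log n$ such that w.h.p.\ $f(\eta_1,r_*)\ge(1-o(1))\,n\varrho r_*^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We reveal the permutation one pair at a time, in the spirit of the method of characteristics (see for instance \cite{SW}).

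\emph{The parameters.} Let $J=N+N^*$, $\sZ=\frac z{|z|}(|z|+rN)$, $\alpha=u+vJ$ and $\mathsf e=\diag(\eta+d,\eta-d)$. Put $\Sigma=\chi(\alpha^2)\alpha^{-1}$ and $\mathsf g=(\alpha+\Sigma)^{-1}=\alpha\,\mathfrak m(\alpha^2)$. We solve
\begin{equation}\label{dyson}
\alpha=\mathsf e+\sZ(J\mathsf eJ+\Sigma)^{-1}\sZ^*
\end{equation}
for the real unknowns $u,v,d$. Both sides are real symmetric. When $\eta=r=0$, \eqref{t0} shows that $(\sqrt{t_0},0,0)$ is a solution. There the derivatives of the difference in $u,v,d$ are nonzero multiples of $1$, $J$ and $\diag(1,-1)$. So there is a smooth solution near $\eta=r=0$. By symmetry $u,d$ are even in $r$ and $v$ is odd, and $d=0$ when $r=0$. Thus $d=O(r^2)$. Differentiating \eqref{dyson} at the origin gives $\partial_r\chi(\alpha^2)=|z|J$. Since $\alpha\mathsf g=\mathrm p(\chi(\alpha^2))$, as $\eta,r\to0$,
\begin{equation}\label{slope}
[(\alpha-\mathsf e)\mathsf g]_{21}=r|z|\big(\mathrm p'(|z|^2)+o(1)\big)=r|z|\big(\varrho/s+o(1)\big).
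\end{equation}
Set
\[\Theta=\begin{pmatrix}\mathsf e-\alpha&-\sZ\\\sZ^*&J\mathsf eJ-\alpha\end{pmatrix},\qquad\Gamma_0=\mathsf g\oplus\mathsf g,\qquad\Gamma=(\Gamma_0^{-1}+\Theta)^{-1}.\]
By \eqref{dyson} and its conjugate by $J$, both diagonal blocks of $\Gamma$ equal $\mathsf g$, and $\sZ\Gamma_{21}=-(\alpha-\mathsf e)\mathsf g$. Hence $\mathsf t=\Theta(1+\Gamma_0\Theta)^{-1}$, which satisfies $\Gamma=\Gamma_0-\Gamma_0\mathsf t\Gamma_0$, has zero diagonal blocks. We take $r=0$ for (1), and $\eta=\omega^8$, $r^2=\eta/\log n$ for (2).

\emph{The flow.} Condition on $B=U_{S,T}$ satisfying Lemma \ref{entries}. Start from $\HH=\left(\begin{smallmatrix}\alpha&B\\-B^*&\alpha\end{smallmatrix}\right)$, with one copy of $\C^2$ for each row and each column. At each step choose a uniform pair $I=\{i,j\}$ of an unmatched row and an unmatched column, and add $\Theta$ to the block $\HH_{II}$. After $k$ steps, up to relabeling,
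\begin{equation}\label{final}
\HH=\begin{pmatrix}\mathsf e&A-\sZ\\-(A-\sZ)^*&J\mathsf eJ\end{pmatrix}.
\end{equation}
Let $\GG=\HH^{-1}$. The Hermitian part of $\HH$ is block diagonal. It is at least $\eta/2$ everywhere and at least $c$ on unmatched sites. So $\|\GG\|\le2/\eta$, and the compression of $\GG$ to unmatched sites has bounded norm.

When $l$ pairs remain, let $D_o=\GG_{oo}-\mathsf g$ for each unmatched site $o$, and put
\[\mathcal V=1+\sum_o\|D_o\|_2^2,\qquad x_I=\|\GG_{II}-\Gamma_0\|.\]
Averaging over the next pair gives $\E x_I^2\le C\mathcal V/l$. For $o\notin I$, the increment of $D_o$ is $-\GG_{oI}\mathsf t\GG_{Io}+R_o$. If $x_I$ is below a small constant, then $\|R_o\|\le Cx_I\|\GG_{oI}\|\|\GG_{Io}\|$. In any case $\sum_o\|R_o\|\le C$, since the update of the compression has bounded rank and norm. Using $2x_I\|D_o\|\le x_I^2+\|D_o\|^2$, we get
\[\E\sum_o\big(\|D_o\|\|R_o\|+\|R_o\|^2\big)\le C\mathcal V/l.\]

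The main term is a sum of products $\GG_{oi}\mathsf t_{12}\GG_{jo}$ and $\GG_{oj}\mathsf t_{21}\GG_{io}$, where $i,j$ are independent. Summed over $o$, their mean squared norms are $O(1/l)$. So are the norms of their means, because $\sum_o\|\E\GG_{oi}\|^2\le C/l$, and likewise for the other factors. Removing the indices $o\in I$ from the cross term with $D_o$ costs $C\E x_I^2$. Altogether, the mean of $\mathcal V$ grows by a factor at most $1+C/l$ at each step. By Lemma \ref{entries},
\[\E x_I^2\le(k/l)^Ce^{-c\sqrt{\log n}}.\]
This is negligible down to some $l_0$ for which $l_0/k$ is negligible.

Just after a pair is matched, its block is $(\GG_{II}^{-1}+\Theta)^{-1}=\Gamma+O(x_I/\eta)$. The matched pairs are exchangeable, so at stage $l_0$ their average block is $\Gamma$, up to an error of negligible mean. The last $l_0$ steps form a perturbation of rank $O(l_0)$, which changes this average by $O(l_0/(k\eta))$. Hence, for the matrix \eqref{final}, $\tr\GG-\Gamma$ is negligible w.h.p.

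\emph{Conclusion.} For $r=0$ we have $\alpha^2=t_0+O(\eta)$ and $\mathsf g=g+O(\eta)$, which gives the first part of (1). In this case the flow is two copies of a scalar one. Its determinant starts from $\det(\alpha^2+B^*B)$, and each step multiplies it by $\det(1+\GG_{II}\Theta)=1-p+O(\eta+x_I)$. The average of the $x_I$ is negligible w.h.p., which gives the second part.

For (2), let $\lambda^4=(\eta-d)/(\eta+d)=1+o(1)$. Multiply \eqref{final} on both sides by $\diag(\lambda,\lambda^{-1})\oplus\diag(\lambda^{-1},\lambda)$. This preserves the determinant, turns both diagonal blocks into the scalar $\eta_1=\sqrt{\eta^2-d^2}$, and turns $r$ into $r_*=\lambda^2r$. Differentiate $\log\det\HH$ in $r$, with $\mathsf e$ frozen. Up to a negligible error,
\[\frac{\lambda^2}k\,\partial_rf(\eta_1,r_*)=-\frac2{|z|}\re\Tr(N\sZ\Gamma_{21})=\frac2{|z|}[(\alpha-\mathsf e)\mathsf g]_{21}.\]
We conclude with \eqref{slope} and $2f\ge r\partial_rf$.
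\end{proof}

\section{Appendix: Proof of Lemma \ref{gin}}

We use tightness and convergence of the terms of a determinant expansion, as in \cite{BCG}. Write $X_0=m^{-1/2}\,\mathcal U\diag(\xi)\mathcal V^*$, with $\xi_1\le\dots\le\xi_m$ and independent Haar matrices $\mathcal U,\mathcal V$. Let $Y(w)=\sqrt m\,\mathcal U^*X_1\Phi(w)\mathcal V$. The zeros in question are those of
\begin{equation}\label{series}
\det\big(1+\diag(\xi)^{-1}Y(w)\big)=\sum_{I\subset\{1,\dots,m\}}\det Y_{II}(w)\prod_{j\in I}\xi_j^{-1}.
\end{equation}
Given $\xi$, the terms are orthogonal, because the law of $Y$ is invariant under multiplication of its rows by phases. If $|I|=l$ and $e_l$ is the $l$th elementary symmetric function of the eigenvalues, then
\[\E|\det Y_{II}(w)|^2=m^l\,l!\,e_l(\Phi^*\Phi)\Big/\binom ml\le l^l\|\Phi(w)\|_2^{2l}.\]

Identity \eqref{loop} holds for every $\vartheta>0$. With $\vartheta=t^2/m$ it gives $\E(\#\{j:\xi_j\le t\})^2\le4t^2$. By a dyadic union bound, $\xi_j\ge cj^{3/4}$ for all $j$ with probability $1-O(c^2)$. On this event,
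\[\sum_{|I|=l}\prod_{j\in I}\xi_j^{-2}\le c^{-2l}\sum_{|I|=l}\prod_{j\in I}j^{-3/2}\le C_c^l\,(l!)^{-5/4}.\]
So the second moments in \eqref{series} are dominated by a convergent series that does not depend on $m$. These holomorphic functions are therefore tight. They are also approximated in probability, locally uniformly and uniformly in $m$, by the sums over $I\subset\{1,\dots,L\}$ as $L\to\infty$.

Fix $L$. By the assumptions on $\Phi'(0)$, the upper $L\times L$ corner of $m\mathcal V^*\Phi'(0)^*\Phi'(0)\mathcal V$ tends to the identity in $L^2$. So the corner of $Y(w)$ converges to $w$ times a standard Gaussian matrix, independent of $\xi$. Hence the limit points of the law of \eqref{series} do not depend on $\Phi$. They take the value $1$ at $0$, so by Hurwitz's theorem the limit points of the law of the zeros do not depend on $\Phi$ either.

We may therefore take for $\Phi(w)$ the scalar matrix $w/\sqrt m$. The zeros then form the spherical ensemble, dilated by $\sqrt m$. By \cite{Kr}, this is the determinantal process with kernel $(1+w\bar w'/m)^{m-1}$ with respect to $\pi^{-1}(1+|w|^2/m)^{-m-1}d^2w$. It converges to the Ginibre process. \qed

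\end{document}
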